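\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbf e}

\title{Many-Particle Sign-Split Selection and a Sharp Alignment Threshold in Symmetric Self-Attention Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ tokens on the unit sphere driven by self-attention with $Q^\top K=V=V^\top$, where $V$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. For negative-definite $V$, Kuehn and Yoon proved that two tokens generically polarize along the most negative eigendirection, and left the case $n\ge3$ open. We prove this sign-split selection for every $n$ and $d$ whenever $\beta(\lambda_{d-1}-\lambda_d)\ge10$, where $\beta$ is the inverse temperature. The constant cannot be taken below $1/2$. For weaker attention, the answer depends on the parity of $n$. If $|\lambda_{d-1}|/|\lambda_d|$ and $1/n$ are below absolute constants, then selection holds for all $\beta>0$ when $n$ is even, whereas for odd $n$ it sets in at $\beta|\lambda_d|=(1+o(1))/n$. We also replace their dominance condition for alignment from a hemisphere by a weaker one, which is necessary and sufficient for every even $n$.
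\end{abstract}

%=====================================================================
\section{Introduction}

When depth is treated as time, the attention layers of a Transformer \cite{Vaswani} define an interacting particle system whose particles are the tokens \cite{GLPR2023,GLPR2025}. Normalization confines these particles to a sphere, and the patterns produced by a deep network correspond to long-time limits of the flow. A basic problem is to predict these limits from the weight matrices.

We address this problem under the symmetry assumption $Q^\top K=V=V^\top$ on the query, key and value matrices. The tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$, with $n,d\ge2$, then solve
\begin{equation}\label{ode}
\dot x_i=P_{x_i}^\perp\Bigg(\frac1{Z_i}\sum_{j=1}^ne^{\beta\ip{x_i}{Vx_j}}Vx_j\Bigg),
\qquad Z_i:=\sum_{j=1}^ne^{\beta\ip{x_i}{Vx_j}},\qquad i\in[n],
\end{equation}
where $\beta>0$ and $P_x^\perp y=y-\ip xyx$. We write $\lambda_1\ge\cdots\ge\lambda_d$ for the eigenvalues of $V$ and $e_1,\dots,e_d$ for an associated orthonormal eigenbasis.

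One line of work on such systems concerns $V=I$. There, almost every trajectory reaches consensus, both for $d\ge3$ \cite{MTG,CRMB,GLPR2025} and on the circle \cite{PRY}. A second line allows anisotropic weights. Altafini \cite{Alt1,Alt2} classified the equilibria for symmetric $V$ and analyzed the local stability of consensus and bipartite states. For causal attention, convergence to the leading eigenvector was studied in \cite{AST}. At the level of measures, optimizers and stationary points of the interaction energy are investigated in \cite{BKKRW,KBKKR}.

The closest work is that of Kuehn and Yoon \cite{KY}, who proved two global selection theorems for \eqref{ode}. If $\lambda_1>\max_{k\ge2}|\lambda_k|$, then tokens starting in the open hemisphere around $e_1$ converge to $e_1$. If $V$ is negative definite, $\lambda_d$ is simple and $n=2$, then almost every trajectory converges to $\pm(e_d,-e_d)$. The second proof rests on the monotonicity of $\ip{x_1}{x_2}$ and is specific to two particles. For $n\ge3$ they report numerical evidence of the same behavior and leave the problem open \cite[Sec.~7.3]{KY}. This leads to our question:
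\begin{center}
For which spectra, temperatures and particle numbers\\ do these two selection mechanisms operate?
\end{center}

We give three answers. First, for negative-definite $V$, sign-split selection of $e_d$ holds for every $n$ as soon as $\beta(\lambda_{d-1}-\lambda_d)\ge10$ (Theorem~\ref{thm:gap}). Among gap conditions that are uniform in $n$ and $V$, this one is optimal up to the value of the constant. Second, the two-particle theorem does not extend without a condition, because of a parity obstruction. For well-separated $\lambda_d$ and large $n$, we show that this is the only obstruction: even populations polarize for all $\beta>0$, and odd populations have a threshold at $n\beta|\lambda_d|=1+O(n^{-1/2})$ (Theorem~\ref{thm:parity}). Third, alignment from a hemisphere does not require $\lambda_1$ to dominate in modulus. When $\lambda_1$ is simple and $\lambda_d<0$, it suffices that
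\[
\lambda_1\ge|\lambda_d|\tanh(\beta|\lambda_d|),
\]
and for even $n$ this is also necessary (Theorem~\ref{thm:cone}).

For the first two results we follow the strategy of the isotropic theory \cite{MTG,CRMB,GLPR2025}, which is to show that every unwanted equilibrium is a strict saddle. The use of projected constant vectors as test directions also comes from these works. The new difficulty is that, for negative-definite $V$, the kernel $e^{\beta\ip x{Vy}}$ is indefinite, and the self-attention of a token can hold it stably off the selected axis. We control this effect by moving tokens in pairs.

Section~\ref{sec:prelim} recalls the gradient structure and the results of \cite{KY}. Section~\ref{sec:second} derives the constraints satisfied by generic limits, including the parity obstruction. Section~\ref{sec:global} states the selection theorems and outlines their proofs, and Section~\ref{sec:concl} lists what remains open. The complete proofs of the theorems are in Appendix~\ref{app}.

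%=====================================================================
\section{Preliminaries}\label{sec:prelim}

This section reduces almost-everywhere convergence to a question about critical points and states the earlier results that we extend.

\subsection{Gradient-flow structure and generic limits}

For $X=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$, set
\[
w_{ij}:=e^{\beta\ip{x_i}{Vx_j}},\qquad E(X):=\frac12\sum_{i,j}w_{ij}.
\]
As observed in \cite{GLPR2025}, system \eqref{ode} is the gradient ascent of $E$ for the real-analytic metric $\sum_i\beta Z_i\ip{u_i}{v_i}$. We call $X$ a \emph{second-order equilibrium} if it is a critical point of $E$ with negative semidefinite Hessian. The following fact is standard; it is used in the same way in \cite{GLPR2025,CRMB,PRY}.

\begin{proposition}[Generic limits]\label{prop:generic}
Every trajectory of \eqref{ode} has finite length and converges to an equilibrium. For almost every initial datum, the limit is a second-order equilibrium.
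\end{proposition}

\begin{proof}
The first assertion is \L ojasiewicz's theorem for analytic gradient flows on compact manifolds \cite{Loj}. At an equilibrium that is not second-order, the linearization has a positive eigenvalue. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, such a point has a neighborhood in which all forward orbits that never leave lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The preimages of the corresponding submanifolds under the flow at integer times form a null set, which contains all exceptional initial data.
\end{proof}

\subsection{Known selection results}

\begin{result}[Alignment under dominance {\cite[Thm.~6.1]{KY}}]\label{res:cone}
If $\lambda_1>\max_{k\ge2}|\lambda_k|$ and $\ip{x_i(0)}{e_1}>0$ for all $i$, then $x_i(t)\to e_1$ exponentially for all $i$.
\end{result}

In the negative-definite regime, a global statement is available for two particles and a local one for any number.

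\begin{result}[Two particles {\cite[Thm.~6.4]{KY}}]\label{res:two}
If $V$ is negative definite, $\lambda_d$ is simple and $n=2$, then almost every trajectory converges to $(e_d,-e_d)$ or to $(-e_d,e_d)$.
\end{result}

\begin{result}[Stable splits, a special case of {\cite[Thm.~5.2, Rem.~5.3]{KY}}]\label{res:local}
If $V$ is negative definite and $\lambda_d$ is simple, then the equilibrium $x_i=s_ie_d$, $s_i\in\{\pm1\}$, is linearly asymptotically stable whenever $|\sum_is_i|<n\tanh(\beta|\lambda_d|)$.
\end{result}

%=====================================================================
\section{Second-order equilibria in the negative-definite regime}\label{sec:second}

Throughout this section $V$ is negative definite. We absorb $\beta$ by setting
\[
B:=-\beta V,\qquad |z|_B^2:=\ip z{Bz},\qquad m_{ij}:=\ip{x_i}{Bx_j},\qquad m_i:=m_{ii},
\]
so that $B$ is positive definite and $w_{ij}=e^{-m_{ij}}$.

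\subsection{Multipliers and second variation}

A configuration is an equilibrium exactly when
\begin{equation}\label{stat}
\sum_jw_{ij}Bx_j=-\mu_ix_i,\qquad\mu_i:=-\sum_jw_{ij}m_{ij},\qquad i\in[n].
\end{equation}
Differentiating $E$ twice along geodesics with velocities $v_i\perp x_i$ gives the Hessian form
\begin{equation}\label{hess}
H(v)=\sum_{i,j}w_{ij}\Big[\frac12\big(\ip{v_i}{Bx_j}+\ip{x_i}{Bv_j}\big)^2-\ip{v_i}{Bv_j}\Big]-\sum_i\mu_i|v_i|^2.
\end{equation}
When we specify a test direction $v$, all components not mentioned are zero. Our first lemma shows that at most one multiplier $\mu_i$ can be negative.

\begin{lemma}[Pairwise positivity of the multipliers]\label{lem:mu}
At every equilibrium,
\begin{equation}\label{mono}
\frac{\mu_i+\mu_j}2|x_i-x_j|^2=\sum_k\big(e^{-m_{jk}}-e^{-m_{ik}}\big)(m_{ik}-m_{jk}).
\end{equation}
At a second-order equilibrium, $\mu_i+\mu_j\ge0$ for all $i\ne j$, and $\sum_i\mu_i>0$.
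\end{lemma}

\begin{proof}
Subtracting the equations \eqref{stat} for $i$ and $j$ and pairing with $x_i-x_j$ gives \eqref{mono}. Each term on the right is nonnegative, and the terms $k=i$ and $k=j$ both vanish only if $|x_i-x_j|_B=0$. Thus $\mu_i+\mu_j>0$ if $x_i\ne x_j$. If $x_i=x_j$, the direction $v_j=-v_i\neq0$ gives $0\ge H(v)\ge-(\mu_i+\mu_j)|v_i|^2$. Finally, the tokens cannot all coincide, since then every $\mu_i$ would be negative. Summing over pairs therefore gives $\sum_i\mu_i>0$.
\end{proof}

It follows that every token has another token on its opposite side.

\begin{lemma}[Opposite partners]\label{lem:partner}
At a second-order equilibrium, for each $i$ there is $j$ with $m_{ij}<0$.
\end{lemma}

\begin{proof}
Suppose that $m_{ij}\ge0$ for all $j$. Then $\mu_i<0$, so $\mu_j>0$ for $j\ne i$. By \eqref{stat}, $\mu_j\ip{x_j}{x_i}=-\sum_kw_{jk}m_{ik}<0$. Let $\pi z:=z-\ip z{Bx_i}x_i/m_i$ and $\xi_j:=\pi x_j$. Then $\xi_i=0$, and $\ip{\xi_j}{x_i}<0$ for $j\ne i$. Using \eqref{stat} for $j$ and for $i$, we obtain
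\[
-\pi B^{-1}\xi_j=\sum_{k\ne i}\Big(\frac{w_{jk}}{\mu_j}+\frac{m_{ij}w_{ik}}{m_i|\mu_i|}\Big)\xi_k,\qquad j\ne i.
\]
The coefficient matrix has positive entries. By the Perron--Frobenius theorem it has a positive left eigenvector $(\alpha_j)$ with eigenvalue $\vartheta>0$. The vector $\xi:=\sum_{j\ne i}\alpha_j\xi_j$ satisfies $-\pi B^{-1}\xi=\vartheta\xi$. Pairing with $B\xi$, which is orthogonal to $x_i$, gives $-|\xi|^2=\vartheta|\xi|_B^2$. Hence $\xi=0$, contradicting $\ip\xi{x_i}<0$.
\end{proof}

\subsection{Pure states and the parity obstruction}

A \emph{pure state} is a configuration $x_i=s_iu$, where $s_i\in\{\pm1\}$ and $u$ is a unit eigenvector of $V$. The imbalance bound below can also be read from the linearization in \cite[Sec.~5.2]{KY}. Together with Proposition~\ref{prop:generic}, it has a global consequence.

\begin{proposition}[Parity obstruction]\label{prop:odd}
A pure state that is a second-order equilibrium satisfies $|\sum_is_i|\le n\tanh(\beta|\lambda_d|)$. Consequently, if $n$ is odd and $n\tanh(\beta|\lambda_d|)<1$, then almost every trajectory converges to an equilibrium that is not a pure state.
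\end{proposition}

\begin{proof}
Write $Bu=\alpha u$ and $\nu:=\sum_is_i$. Then $\mu_i=\alpha(n\sinh\alpha-s_i\nu\cosh\alpha)$. If $\nu\ne0$, the larger group has at least two members, so Lemma~\ref{lem:mu} gives $|\nu|\le n\tanh\alpha\le n\tanh(\beta|\lambda_d|)$. For odd $n$ we have $|\nu|\ge1$, and the second assertion follows.
\end{proof}

%=====================================================================
\section{Global mode selection}\label{sec:global}

We begin with alignment, where $V$ is an arbitrary symmetric matrix, and then treat the negative-definite regime.

\subsection{The sharp condition for alignment from a hemisphere}

\begin{theorem}[Alignment threshold]\label{thm:cone}
Let $\ell:=\max\{0,-\lambda_d\}$, and consider the condition
\begin{equation}\label{sharp}
\lambda_1>\lambda_2\qquad\text{and}\qquad\lambda_1\ge\ell\tanh(\beta\ell).
\end{equation}
\begin{enumerate}
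\item If \eqref{sharp} holds, then for every $n$, every solution of \eqref{ode} with $\ip{x_i(0)}{e_1}>0$ for all $i$ satisfies $x_i(t)\to e_1$ for all $i$.
\item If \eqref{sharp} fails, then this conclusion is false for every even $n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
A comparison with a positive semidefinite kernel shows that $\sum_{i,j}w_{ij}(\lambda_1-\ip{x_i}{Vx_j})\ge0$ for all configurations. As a result, the barrier $-\sum_iZ_i\log\ip{x_i}{e_1}$ can grow only through the variation of the weights $Z_i$. Trajectories have finite length, so the barrier stays bounded and the limit lies in the open hemisphere. The equality case of the comparison identifies this limit. The details are in Appendix~\ref{app:cone}.
\end{proof}

Condition \eqref{sharp} is strictly weaker than the hypothesis of Result~\ref{res:cone}. For example, it holds for every $V$ with a simple positive top eigenvalue once $\beta\ell^2\le\lambda_1$. The factor $\tanh(\beta\ell)$ was suggested by the Birkhoff--Hopf contraction coefficient of a positive matrix \cite{Hopf}, although the proof does not use that theory.

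\subsection{Sign-split selection for any number of particles}

Let $V$ be negative definite with $\lambda_d$ simple. We say that \emph{sign-split selection holds} if, for almost every initial datum, there are signs $s_i\in\{\pm1\}$ such that
\[
x_i(t)\to s_ie_d\quad\text{for all }i\in[n],\qquad\Big|\sum_is_i\Big|\le n\tanh(\beta|\lambda_d|).
\]
In particular, both signs occur. By Result~\ref{res:local}, every sign pattern for which the inequality is strict is reached from a nonempty open set of initial data.

\begin{theorem}[Selection under a spectral gap]\label{thm:gap}
Let $V$ be negative definite and assume that
\[
\beta(\lambda_{d-1}-\lambda_d)\ge10.
\]
Then, for all $n,d\ge2$, every second-order equilibrium is a pure state on $e_d$, and sign-split selection holds.
\end{theorem}

\begin{proof}[Sketch of proof]
We move each token along $P_{x_i}^\perp e_d$, with speed given by a coordinate of $B^{1/2}x_i$, and sum \eqref{hess} over the coordinates. The gap bounds this sum from below by a sum of squares plus one term per token. Such a term can be negative, but only for a token near the equator $e_d^\perp$. A two-token test shows that there is at most one such token, and a second one shows that its partner from Lemma~\ref{lem:partner} more than compensates for it. All the squares must therefore vanish, which forces a pure state. See Appendix~\ref{app:gap}.
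\end{proof}

\begin{remark}[The constant cannot be less than $1/2$]\label{rem:half}
Take $d=2$, $n=3$ and $B=\operatorname{diag}(0,L)$ with $0<L<1/2$. Formulas \eqref{stat} and \eqref{hess} remain valid, and $(e_2,-e_2,e_1)$ is an equilibrium with
\[
H(v)=-2L\sinh L\,(|v_1|^2+|v_2|^2)-L(1-2L)|v_3|^2.
\]
This nondegenerate local maximum persists for $B=\operatorname{diag}(\varepsilon,L)$ with small $\varepsilon>0$. It attracts an open set and is not a pure state, although $\beta(\lambda_{d-1}-\lambda_d)=L-\varepsilon$.
\end{remark}

\subsection{Weak attention and the parity of the population}

If $\lambda_d$ is separated from the rest of the spectrum by a fixed ratio, we can treat the whole range $\beta>0$.

\begin{theorem}[Parity law]\label{thm:parity}
There are absolute constants $\rho_0\in(0,\frac12]$, $n_0$ and $C_0$ with the following property. Let $V$ be negative definite with $|\lambda_{d-1}|\le\rho_0|\lambda_d|$, and let $n\ge n_0$, $d\ge2$.
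\begin{enumerate}
\item If $n$ is even, sign-split selection holds for every $\beta>0$.
\item If $n$ is odd, sign-split selection holds when $n\beta|\lambda_d|>1+C_0n^{-1/2}$. When $n\beta|\lambda_d|\le1$, almost no trajectory converges to a pure state.
\item For every $\beta>0$ and almost every initial datum, the limit $X$ satisfies
\[
\sum_{j\ne l}\big(1-\ip{x_j}{e_d}^2\big)\le C_0n^{-1/2}\qquad\text{for some }l\in[n].
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Two-token tests bound all but two of the multipliers from below, while the Schur product theorem bounds a weighted sum of them from above. Comparing the two bounds shows that one token carries a fixed fraction of the mass transverse to $e_d$. We move this token and let many others absorb its transverse displacement. The energy increases to second order unless $n\beta|\lambda_d|\le1+O(n^{-1/2})$ and the token carries nearly all of the transverse mass. In that case its equilibrium equation forces the two sign groups to differ in size by exactly one. See Appendix~\ref{app:parity}.
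\end{proof}

By the third assertion, the averaged modal mass $\frac1n\sum_i\ip{x_i}{e_d}^2$ tends to $1-O(1/n)$ even when selection fails. This observable is therefore nearly insensitive to the parity obstruction.

%=====================================================================
\section{Conclusion}\label{sec:concl}

Polarization along the most negative eigendirection occurs for any number of tokens once the scaled spectral gap exceeds an absolute constant. For weak attention it fails in odd populations, and for separated spectra and large $n$ we have located the transition to first order. For alignment from a hemisphere, \eqref{sharp} is the exact condition under which the conclusion holds for all $n$.

Our results do not cover every negative-definite matrix at every temperature, and we have not computed $\rho_0$, $n_0$ or $C_0$. It remains open whether sign-split selection holds for all even $n$ and all $\beta>0$ whenever $\lambda_d$ is simple, as it does for $n=2$ by Result~\ref{res:two}. The best constant in Theorem~\ref{thm:gap}, which lies in $[1/2,10]$, is also unknown.

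%=====================================================================
\appendix
\section{Proofs for Section~\ref{sec:global}}\label{app}

\subsection{Detailed proof of Theorem~\ref{thm:cone}}\label{app:cone}

Assume \eqref{sharp} in Steps 1 and 2. Note that it implies $\lambda_1>0$.

\medskip\noindent\textbf{Step 1 (A kernel inequality):}
We claim that every configuration satisfies
\begin{equation}\label{G}
G(X):=\sum_{i,j}w_{ij}\big(\lambda_1-\ip{x_i}{Vx_j}\big)\ge0,
\end{equation}
and that, if $\ip{x_i}{e_1}>0$ for all $i$, equality forces $x_i=e_1$ for all $i$.

Write $V=V_+-V_-$ for the decomposition into positive and negative parts, and set $u_{ij}:=\ip{x_i}{V_+x_j}$ and $v_{ij}:=\ip{x_i}{V_-x_j}$. Let $t_i$ be the norm of the projection of $x_i$ onto the range of $V_-$. Then
\[
|v_{ij}|\le\ell t_it_j,\qquad u_{ij}\le\lambda_1\sqrt{(1-t_i^2)(1-t_j^2)}\le\lambda_1(1-t_it_j),
\]
so $\lambda_1-u_{ij}\ge|v_{ij}|\tanh(\beta\ell)$ by \eqref{sharp}. Since $1\pm\tanh(\beta\ell)=e^{\pm\beta\ell}/\cosh(\beta\ell)$, considering each sign of $v$ gives
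\[
e^{-\beta v}\big(|v|\tanh(\beta\ell)+v\big)\ge\frac v{\cosh(\beta\ell)}\qquad\text{for }|v|\le\ell,
\]
with strict inequality if $0<|v|<\ell$. Hence
\begin{equation}\label{termwise}
w_{ij}(\lambda_1-u_{ij}+v_{ij})\ge\frac{e^{\beta u_{ij}}v_{ij}}{\cosh(\beta\ell)}.
\end{equation}
The matrix $(e^{\beta u_{ij}}v_{ij})$ is positive semidefinite by the Schur product theorem, so summing \eqref{termwise} proves \eqref{G}.

If $G(X)=0$, then \eqref{termwise} is an equality for all $i,j$. In the open hemisphere we have $t_i<1$, so equality for $j=i$ requires $v_{ii}=0$ and $u_{ii}=\lambda_1$. As $\lambda_1$ is simple, this gives $x_i=e_1$.

\medskip\noindent\textbf{Step 2 (The barrier):}
The coordinates $c_i:=\ip{x_i}{e_1}$ satisfy
\[
Z_i\dot c_i=\sum_jw_{ij}\big(\lambda_1c_j-\ip{x_i}{Vx_j}c_i\big).
\]
While they are all positive we have $\dot c_i\ge-\|V\|c_i$, so they remain positive for all time. Using $w_{ij}=w_{ji}$ and $c_j/c_i+c_i/c_j\ge2$, we obtain
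\begin{equation}\label{logder}
\sum_iZ_i\frac{\dot c_i}{c_i}\ge G(X)\ge0.
\end{equation}
Let $\Psi:=-\sum_iZ_i\log c_i$, a sum of nonnegative terms. Since $|\dot Z_i|\le2\beta\|V\|\,|\dot X|\,Z_i$, inequality \eqref{logder} gives $\dot\Psi\le2\beta\|V\|\,|\dot X|\,\Psi$. By Proposition~\ref{prop:generic}, $\int_0^\infty|\dot X|\,dt<\infty$, so $\Psi$ is bounded. The limiting equilibrium $X^*$ therefore has all $c_i>0$. Applying \eqref{logder} to the constant solution $X^*$ gives $G(X^*)=0$, and Step 1 proves the first assertion.

\medskip\noindent\textbf{Step 3 (Necessity):}
If $\lambda_1=\lambda_2$, consensus at $(e_1+e_2)/\sqrt2$ is an equilibrium in the hemisphere. If $\lambda_1<\ell\tanh(\beta\ell)$, then $\ell>0$. Place $n/2$ tokens at each of the points $\sqrt z\,e_1\pm\sqrt{1-z}\,e_d$. This family is invariant by symmetry, and \eqref{ode} reduces to
\[
\dot z=2z(1-z)\big[\lambda_1-\ell\tanh\big(\beta\ell(1-z)\big)\big].
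\]
For small $z(0)>0$ we get $z(t)\to0$, which proves the second assertion.\qed

\subsection{Detailed proof of Theorem~\ref{thm:gap}}\label{app:gap}

Here and in Appendix~\ref{app:parity}, $X$ is a second-order equilibrium. We use the notation of Section~\ref{sec:second}, together with
\begin{gather*}
\ee:=e_d,\qquad L:=\beta|\lambda_d|,\qquad b:=\beta|\lambda_{d-1}|,\\
x_i=a_i\ee+y_i,\quad y_i\perp\ee,\qquad p_i:=|y_i|^2=1-a_i^2,\qquad r_{ij}:=\ip{y_i}{By_j}.
\end{gather*}
Thus $m_{ij}=La_ia_j+r_{ij}$ and $|r_{ij}|\le b\sqrt{p_ip_j}$. Equation \eqref{stat} gives
\begin{equation}\label{split}
L\sum_jw_{ij}a_j=-\mu_ia_i,\qquad\sum_jw_{ij}By_j=-\mu_iy_i,\qquad\sum_jw_{ij}r_{ij}=-\mu_ip_i.
\end{equation}
By Propositions~\ref{prop:generic} and~\ref{prop:odd}, it suffices to show that all $p_i$ vanish.

Assume $L-b\ge10$, and define
\begin{gather*}
T_i:=\ee-a_ix_i,\qquad A_{ij}:=\ip{T_i}{Bx_j}=La_j-a_im_{ij},\qquad\phi_i:=L-m_i=Lp_i-r_{ii},\\
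R_{ij}:=|A_{ij}x_i+A_{ji}x_j|_B^2,\qquad S_i:=\sum_jw_{ij}A_{ij}^2,\qquad\Gamma_i:=\mu_ip_i-\tfrac1{10}S_i.
\end{gather*}
We have $10p_i\le\phi_i\le Lp_i$, $|T_i|^2=p_i$, $A_{ii}=a_i\phi_i$, $\sum_jw_{ij}A_{ij}=0$, and
\begin{equation}\label{TT}
\ip{T_i}{BT_j}=L(1-a_i^2-a_j^2)+a_ia_jm_{ij}=Lp_i-a_jA_{ij}.
\end{equation}

\medskip\noindent\textbf{Step 1 (The collective test):}
Sum \eqref{hess} over the $d$ directions $v_i=\ip{B^{1/2}x_i}{e_k}T_i$, $k\in[d]$. By \eqref{TT}, $m_{ij}\ip{T_i}{BT_j}=A_{ij}A_{ji}+Lr_{ij}$. With \eqref{split}, this yields
\begin{equation}\label{collective}
0\ge\sum_{i,j}w_{ij}\big(\tfrac12R_{ij}-A_{ij}A_{ji}\big)+\sum_i\phi_i\mu_ip_i.
\end{equation}
We claim that, for all $i,j$,
\begin{equation}\label{pointwise}
R_{ij}+\phi_iA_{ij}^2+\phi_jA_{ji}^2\ge20A_{ij}A_{ji}.
\end{equation}
Write $A=A_{ij}$, $A'=A_{ji}$ and $q:=L+m_{ij}\in[0,2L]$. The left side is nonnegative and equals $L(A-A')^2+2qAA'$, so we may assume that $AA'>0$ and $q<10$. Put $\gamma:=1+a_ia_j$ and $\sigma:=\sqrt{p_ip_j}$. Then $\gamma^2-\sigma^2=(a_i+a_j)^2$ and $q\ge L\gamma-(L-10)\sigma$. It follows that
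\[
q\ge10\gamma,\qquad q^2\ge\big(L^2-(L-10)^2\big)(\gamma^2-\sigma^2)\ge10L(a_i+a_j)^2.
\]
Since $A+A'=(a_i+a_j)(2L-q)$, we get $AA'\le L^2(a_i+a_j)^2\le Lq^2/10$. Since $A-A'=(a_j-a_i)q$ and $(a_i-a_j)^2\ge4(1-\gamma)$, we get
\[
L(A-A')^2\ge4Lq^2(1-q/10)\ge4(10-q)AA'.
\]
This proves \eqref{pointwise}. Inserting it into \eqref{collective} and using $R_{ii}=4m_iA_{ii}^2$, we find
\begin{equation}\label{master}
\sum_i\Theta_i+0.9\sum_{i<j}w_{ij}R_{ij}\le0,\qquad\Theta_i:=\phi_i\Gamma_i+1.8\,w_{ii}m_iA_{ii}^2.
\end{equation}
Call $i$ \emph{exceptional} if $\Theta_i<0$. Steps 2--4 show that no index is exceptional.

\medskip\noindent\textbf{Step 2 (One- and two-token tests):}
The direction $v_i=T_i$ gives
\[
\Gamma_i\ge0.9S_i+w_{ii}(A_{ii}^2-Lp_i).
\]
As $S_i\ge w_{ii}A_{ii}^2$, this implies $\Theta_i\ge w_{ii}L\phi_i(1.8\,a_i^2\phi_i-p_i)$. An exceptional index has $p_i>0$ and $\Gamma_i<0$, and hence satisfies
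\begin{equation}\label{exc}
a_i^2<\tfrac1{18},\qquad S_i<\tfrac{10}9Lw_{ii}p_i,\qquad\mu_i<\tfrac19Lw_{ii}.
\end{equation}
For $i\ne j$ and $f_i,f_j>0$, consider next the direction $v_i=f_iT_i$, $v_j=-f_jT_j$. Then
\[
H(v)=\sum_{k\in\{i,j\}}f_k^2\big[S_k+w_{kk}(A_{kk}^2-|T_k|_B^2)-\mu_kp_k\big]+2f_if_jw_{ij}\big(\ip{T_i}{BT_j}-A_{ij}A_{ji}\big).
\]
Write $S_k-\mu_kp_k=0.9S_k-\Gamma_k$, and keep only the terms with indices $i,j$ in $0.9S_k$. Since $f_i^2A_{ij}^2+f_j^2A_{ji}^2\ge2f_if_jA_{ij}A_{ji}$, we obtain
\begin{equation}\label{pair}
\begin{aligned}
f_i^2\Gamma_i+f_j^2\Gamma_j\ge{}&\sum_{k\in\{i,j\}}f_k^2w_{kk}\big(1.9A_{kk}^2-|T_k|_B^2\big)\\
&+2f_if_jw_{ij}\big(\ip{T_i}{BT_j}-\tfrac1{10}A_{ij}A_{ji}\big).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3 (At most one index is exceptional):}
Suppose that $i\ne j$ are both exceptional. Set $\Delta:=\frac12|x_i-x_j|_B^2$ and $\omega:=w_{ij}/\sqrt{w_{ii}w_{jj}}=e^\Delta$. With $f_k=w_{kk}^{-1/2}$, inequality \eqref{pair} gives
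\[
\tfrac15\omega A_{ij}A_{ji}>1.9(A_{ii}^2+A_{jj}^2)+2(\omega-1)\ip{T_i}{BT_j}-|T_i-T_j|_B^2.
\]
By \eqref{TT} and \eqref{exc}, $\ip{T_i}{BT_j}\ge5L/6$. Moreover,
\[
|T_i-T_j|_B\le\sqrt L\,|a_i-a_j|+|a_j|\,|x_i-x_j|_B\le\tfrac54|x_i-x_j|_B.
\]
Since $\Delta\le\omega-1$ and $L\ge10$, it follows that
\begin{equation}\label{twoexc}
\tfrac15\omega A_{ij}A_{ji}>A_{ii}^2+A_{jj}^2+L(\omega-1).
\end{equation}
The bounds on $S_i$ and $S_j$ in \eqref{exc} give $\omega|A_{ij}A_{ji}|\le10L/9$. Hence $\Delta\le\omega-1<2/9$. On the other hand,
\[
|A_{ij}+A_{ji}-A_{ii}-A_{jj}|=|\ip{T_i-T_j}{B(x_i-x_j)}|\le\tfrac52\Delta,
\]
and therefore
\[
\tfrac15\omega A_{ij}A_{ji}\le\tfrac1{16}(A_{ij}+A_{ji})^2\le\tfrac3{16}\big(A_{ii}^2+A_{jj}^2+\tfrac{25}4\Delta^2\big)\le A_{ii}^2+A_{jj}^2+\Delta.
\]
This contradicts \eqref{twoexc}.

\medskip\noindent\textbf{Step 4 (Compensation by a partner):}
Suppose that $i$ is exceptional. By Lemma~\ref{lem:partner}, choose $j$ with $s:=-m_{ij}\in(0,L]$, so that $w_{ij}\ge1$. Define
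\[
\chi:=\frac1L\Big(\ip{T_i}{BT_j}-\frac1{10}A_{ij}A_{ji}\Big),\qquad\tau:=\min\Big\{1,\sqrt{\phi_j/\phi_i}\Big\}.
\]

We first show that $\chi\ge3/4$. By \eqref{exc},
\[
|A_{ij}|\le\sqrt{10L/9}\;e^{-(s+m_i)/2}\le\tfrac13Le^{-s/2}.
\]
Since $La_j=A_{ij}-a_is$, we get $|a_j|\le\frac13e^{-s/2}+s/(\sqrt{18}L)$. This bound is convex in $s$ and is at most $1/3$ at $s=0$ and $s=L$, so $|a_j|\le1/3$. Then \eqref{TT} gives $\ip{T_i}{BT_j}\ge(\frac{17}{18}-\frac19)L=\frac56L$. Also $|A_{ji}|\le|T_j|_B|x_i|_B\le\sqrt{Lm_i}$, so
\[
|A_{ij}A_{ji}|\le L\big(\tfrac{10}9m_ie^{-m_i}\big)^{1/2}\le0.64L.
\]
Thus $\chi\ge\frac56-0.064>\frac34$.

Next we show that $\tau\ge4/5$. We may assume $m_j>m_i$, since otherwise $\tau=1$. The direction $v_i=P_{x_i}^\perp Bx_j$ gives $w_{ij}|v_i|^4\le(\mu_i+Lw_{ii})|v_i|^2$, so by \eqref{exc},
\[
|Bx_j|^2-s^2=|v_i|^2\le\tfrac{10}9Le^{-m_i}.
\]
Here $|Bx_j|\ge m_j$ and $s^2\le m_im_j$, so the left side is at least $(m_j-m_i)^2$. Moreover $\phi_i\ge170/18$, and hence $L=\phi_i+m_i\le\phi_ie^{m_i}$. Therefore
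\[
1-\tau^2=\frac{m_j-m_i}{\phi_i}\le\Big(\frac{10}{9\phi_i}\Big)^{1/2}\le\Big(\frac2{17}\Big)^{1/2}<\frac9{25}.
\]

Now \eqref{pair} with $f_i=1$ and $f_j=\tau$ gives
\begin{equation}\label{comp}
\Gamma_i+\tau^2\Gamma_j\ge L\big(2\tau\chi-e^{-m_i}-\tau^2e^{-m_j}\big).
\end{equation}
We check in three cases that the bracket is positive, using $e^{-3/2}<1/4$.

\emph{Case 1: $m_i\ge m_j$ and $m_i>3/2$.} Here $\tau=1$, and the bracket is at least $\frac32-\frac14-1>0$.

\emph{Case 2: $m_j>m_i$ and $m_j>3/2$.} The bracket is at least $\frac32\tau-1-\frac14\tau^2$, which is at least $0.04$ on $[\frac45,1]$.

\emph{Case 3: $m_i,m_j\le3/2$.} Let $t:=m_i+m_j\in(0,3]$. We have $La_k^2\le m_k$, $|a_ia_jm_{ij}|\le m_im_j/L\le3t/(4L)$ and $|A_{ij}A_{ji}|\le L\sqrt{m_im_j}\le Lt/2$. So \eqref{TT} gives $\chi\ge1-0.16t$. Also $\tau\ge\sqrt{1-t/10}\ge1-0.06t$, and $e^{-m}\le1-m/2$ on $[0,\frac32]$. The bracket is thus at least $(2-0.44t)-(2-0.5t)>0$.

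Since $\Gamma_i<0$, inequality \eqref{comp} forces $\Gamma_j>0$. Consequently
\[
\Theta_i+\Theta_j\ge\phi_i\Gamma_i+\phi_j\Gamma_j\ge\phi_i(\Gamma_i+\tau^2\Gamma_j)>0.
\]
All other $\Theta_k$ are nonnegative by Step 3, and this contradicts \eqref{master}.

\medskip\noindent\textbf{Step 5 (The equality case):}
No index is exceptional, so \eqref{master} gives $\Theta_i=0$ for all $i$, and $A_{ij}x_i+A_{ji}x_j=0$ for $i\ne j$. If $x_j\ne\pm x_i$, this implies $A_{ij}=0$. If $x_j=\pm x_i$, the vector equals $2A_{ij}x_i$, and again $A_{ij}=0$. From $\sum_jw_{ij}A_{ij}=0$ we then get $a_i\phi_i=A_{ii}=0$.

Suppose that $p_i>0$ for some $i$. Then $a_i=0$, so $La_j=A_{ij}=0$ for every $j$. It follows that $0=\Theta_j=\phi_j\mu_j$ with $\phi_j>0$ for every $j$, contradicting $\sum_j\mu_j>0$. Hence all $p_i$ vanish.\qed

\subsection{Detailed proof of Theorem~\ref{thm:parity}}\label{app:parity}

Let $b\le\rho_0L$ with $\rho_0\le1/2$. If $L>20$, Theorem~\ref{thm:gap} applies, so we assume $L\le20$. Then $e^{-20}\le w_{ij}\le e^{20}$. Below, $c,C>0$ and the constants in $O(\cdot)$ are absolute. They do not depend on $\rho_0$ or $n_0$, which we take sufficiently small and sufficiently large, respectively. Set
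\[
\Sigma:=\sum_ia_i^2,\qquad P:=\sum_ip_i=n-\Sigma,\qquad\kappa:=\Big\|\sum_iy_iy_i^\top\Big\|\le P,\qquad\Lambda:=nL^2,
\]
and $\delta_i:=1-a_i=\frac12|x_i-\ee|^2$. Then $p_i\le2\delta_i$, and $\delta_i\le p_i$ if $a_i\ge0$. We are free to replace $\ee$ by $-\ee$.

We shall prove that a second-order equilibrium with $P>0$ satisfies
\begin{equation}\label{goal}
n\text{ is odd},\qquad nL\le1+Cn^{-1/2},\qquad\sum_{j\ne l}p_j\le Cn^{-1/2}\ \text{ for some }l.
\end{equation}
Together with Propositions~\ref{prop:generic} and~\ref{prop:odd} and the inequality $\tanh L<L$, this gives all three assertions.

\medskip\noindent\textbf{Step 1 (Lower bounds for the multipliers):}
We claim that for $i\ne j$ and $u\perp x_i+x_j$,
\begin{equation}\label{pairgen}
\sum_k\ip u{Bx_k}^2\le C\max\{\mu_i,\mu_j\}\,|u|^2.
\end{equation}
The maximum is nonnegative by Lemma~\ref{lem:mu}. The vector $u$ is the orthogonal sum of a multiple of $x_i-x_j$ and a vector orthogonal to both $x_i$ and $x_j$, so it suffices to treat these two cases. The first follows from \eqref{mono}. In the second, test with $v_i=u/\sqrt{w_{ii}}$ and $v_j=-u/\sqrt{w_{jj}}$. Since $w_{ij}^2\ge w_{ii}w_{jj}$, the terms $-w_{kh}\ip{v_k}{Bv_h}$ in \eqref{hess} have a nonnegative sum. The squares with indices $(i,i)$, $(j,j)$ and $(i,k)$, $k\ne i,j$, sum to at least $c\sum_k\ip u{Bx_k}^2$. This proves \eqref{pairgen}.

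Define $D_{ij}:=|y_i+y_j|^2+(a_i-a_j)^2$. The maximum of $\ip u\ee^2$ over unit vectors $u\perp x_i+x_j$ equals $|y_i+y_j|^2/|x_i+x_j|^2$, or $1$ if $x_i+x_j=0$. It is at least $|y_i+y_j|^2/4$. Taking $u$ parallel to $x_i-x_j$ shows that it is also at least $(a_i-a_j)^2/4$. For unit $u$, the left side of \eqref{pairgen} is at least $\frac12L^2\Sigma\ip u\ee^2-b^2\kappa$. Hence
\begin{equation}\label{lower}
\max\{\mu_i,\mu_j\}\ge cL^2\Sigma D_{ij}-Cb^2\kappa,\qquad i\ne j.
\end{equation}

Until the end of Step 4, label the tokens so that $\mu_1\le\cdots\le\mu_n$, and orient $\ee$ so that $a_1\ge0$. Lemma~\ref{lem:mu} gives $\mu_j\ge|\mu_1|$ for $j\ge2$. For $j\ge3$ we have $|y_1+y_2|^2+|y_1+y_j|^2+|y_2+y_j|^2\ge p_1+p_2+p_j$. Thus, for $k\in\{2,j\}$,
\[
D_{12}+D_{1j}+D_{2j}\ge p_1+p_k+(a_1-a_k)^2=2(1-a_1a_k)\ge\max\{\delta_1,\delta_k\}.
\]
With $\delta_*:=\max\{\delta_1,\delta_2\}$, applying \eqref{lower} to these three pairs yields
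\begin{equation}\label{lower3}
\mu_j\ge cL^2\Sigma(\delta_*+\delta_j)-Cb^2\kappa,\qquad j\ge3.
\end{equation}

\medskip\noindent\textbf{Step 2 (Upper bounds):}
We use Schur's theorem \cite[Ch.~5]{HJ}: if $M$ and $M'$ are positive semidefinite, then so is their entrywise product, and its operator norm is at most $\|M\|\max_iM'_{ii}$. The matrix $(m_{ij})$ is positive semidefinite, with norm at most $L\Sigma+b\kappa$ and diagonal entries at most $20$. Expanding $w_{ij}=\cosh m_{ij}-\sinh m_{ij}$ in power series, we find that $W:=(w_{ij})$ satisfies
\begin{equation}\label{W}
-W\preceq(\sinh m_{ij})_{i,j}\preceq C(L\Sigma+b\kappa)I.
\end{equation}
We also need a version centered at $\ee$. Let $\tilde m_{ij}:=\ip{x_i-\ee}{B(x_j-\ee)}$ and $g_i:=e^{L/2-La_i}$. Then $w_{ij}=g_ig_je^{-\tilde m_{ij}}$ and $|\tilde m_{ij}|\le2L\sqrt{\delta_i\delta_j}$. By \eqref{split} and Schur's theorem,
\begin{equation}\label{upper}
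\sum_i\mu_ip_i=-\sum_{i,j}w_{ij}r_{ij}\le\sum_{i,j}g_ig_jr_{ij}\sinh\tilde m_{ij}\le C\rho_0L^2\Big(\sum_i\sqrt{p_i\delta_i}\Big)^2.
\end{equation}
This holds for either orientation of $\ee$.

\medskip\noindent\textbf{Step 3 (The axis carries half of the mass):}
We show that $\Sigma\ge n/2$. Suppose instead that $P>n/2$. We first prove that
\begin{equation}\label{dom}
0<\kappa\le C\Sigma.
\end{equation}
By \eqref{stat}, $N:=\sum_i\mu_ix_ix_i^\top=-B\sum_{i,j}w_{ij}x_jx_i^\top$. Both $N$ and the double sum are symmetric, so $N$ commutes with $B$. As $L$ is a simple eigenvalue of $B$, the space $\ee^\perp$ is invariant under $N$. Let $\ee^\perp=F_-\oplus F_+$ be its splitting into the negative and nonnegative spectral subspaces of $N$, with projections $\Pi_\pm$. Both subspaces are invariant under $B$.

If $u\in F_-$ is nonzero, then $\sum_j\mu_j\ip u{x_j}^2<0$. Thus $\mu_1<0$ and $\sum_{j\ge2}\ip u{x_j}^2\le\ip u{x_1}^2$. Summing over an orthonormal basis gives $\sum_j|\Pi_-x_j|^2\le2$. Hence the matrix $\sum_j(\Pi_+x_j)(\Pi_+x_j)^\top$ has trace at least $n/4$ and rank at most $n$. Its norm $\kappa_+$ therefore satisfies $\kappa_+\ge1/4$, and $\kappa\le\kappa_++2\le9\kappa_+$.

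For a unit vector $u\in F_+$, test with the rotation $v_i=\ip u{x_i}\ee-a_iu$. With $h_i:=\ip{(LI-B)u}{x_i}$ and $a:=(a_i)_i$, formula \eqref{hess} becomes
\[
H(v)=\frac12\sum_{i,j}w_{ij}(h_ia_j+a_ih_j)^2+\ip u{(LB^{-1}-I)Nu}+(L-|u|_B^2)\,a^\top Wa.
\]
The middle term is at least $\ip u{Nu}\ge0$. If $\Sigma=0$, it follows that $N=0$ on $F_+$, so $\sum_i\mu_i=\operatorname{tr}N\le0$, contradicting Lemma~\ref{lem:mu}. Thus $\Sigma>0$. Choose $u$ with $\sum_i\ip u{x_i}^2=\kappa_+$. Then $|h|\ge(L-b)\sqrt{\kappa_+}$ and $\sum_{i,j}(h_ia_j+a_ih_j)^2\ge2\Sigma|h|^2$. By \eqref{W},
\[
0\ge cL^2\Sigma\kappa-CL^2\Sigma(\Sigma+\rho_0\kappa),
\]
which proves \eqref{dom}.

Now let $U:=\sum_{j\ge3}\mu_jp_j$. Since $\sum_{j\ge3}p_j\ge n/4$, we have $U\ge2|\mu_1|$ and $\sum_{j\ge3}p_j\delta_j\ge\frac12\sum_{j\ge3}p_j^2\ge n/32$. By \eqref{lower3} and \eqref{dom},
\[
\sum_j\mu_jp_j\ge U-|\mu_1|\ge U/2\ge c\Lambda\Sigma.
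\]
On the other hand, $(r_{ij})$ is positive semidefinite with trace at most $bn$. So \eqref{W} and \eqref{dom} give $\sum_j\mu_jp_j=-\sum_{i,j}w_{ij}r_{ij}\le C\rho_0\Lambda\Sigma$. This is a contradiction for small $\rho_0$.

\medskip\noindent\textbf{Step 4 (Concentration of the transverse mass):}
Put $p_*:=p_1+p_2$, $P':=P-p_*$, $Y:=\sum_jp_j\delta_j$ and $Y':=\sum_{j\ge3}p_j\delta_j$. Then $P^2\le2nY$ and $Y\le Y'+\delta_*p_*$. Using $\Sigma\ge n/2$ and $\kappa\le P$ in \eqref{lower3}, and the Cauchy--Schwarz inequality in \eqref{upper}, we obtain for $U=\sum_{j\ge3}\mu_jp_j$ the bounds
\[
U\ge c\Lambda(\delta_*P'+Y')-C\rho_0^2\Lambda Y,\qquad U\ge|\mu_1|P',\qquad U\le|\mu_1|p_*+C\rho_0\Lambda Y.
\]
Add the two lower bounds and absorb the terms containing $\rho_0Y'$. This gives
\[
(|\mu_1|+\Lambda\delta_*)P'+\Lambda Y'\le C(|\mu_1|+\Lambda\delta_*)p_*.
\]
If $p_*=0$, then $Y'=0$ and $P=0$, which is excluded. So $\delta_*>0$ and $P'\le Cp_*$. Choosing $l$ with $p_l$ maximal, we conclude that
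\begin{equation}\label{conc}
P\le Cp_l\le C,\qquad\Sigma\ge n-C.
\end{equation}

\medskip\noindent\textbf{Step 5 (Defects have small multipliers):}
From now on, orient $\ee$ so that $a_l\ge0$. Call $i$ a \emph{defect} if $p_i\ge p_l/4$ and $\delta_i\le2P$. In particular, $l$ is a defect.

At least $c_1n$ tokens have $a_k\ge0$, for a small absolute constant $c_1>0$. Indeed, otherwise \eqref{conc} gives $\sum_kw_{lk}a_k\le-cn$, and the first equation in \eqref{split} gives $|\mu_l|\ge cLn$. The second gives $|\mu_l|\sqrt{p_l}\le CL\sqrt{nP}$, and these bounds are incompatible for large $n$. By Markov's inequality, there is therefore a set $J$ with $|J|\ge cn$ such that
\[
a_k\ge\tfrac12,\qquad\delta_k\le p_k\le CP/n\qquad\text{for }k\in J.
\]
For large $n$, the set $J$ contains no defect.

Let $i$ be a defect and $k\in J$. For every $j$ we have $|m_{ij}-m_{kj}|\le CLP$, and hence $|w_{ij}-w_{kj}|\le CLP$. Subtracting the equations \eqref{split} for $i$ and $k$ yields
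\[
|\mu_ia_i-\mu_ka_k|\le C\Lambda P,\qquad|\mu_iy_i-\mu_ky_k|\le C\Lambda P\sqrt{P/n}.
\]
The first inequality gives $|\mu_k|\le2|\mu_i|+C\Lambda P$. The second then gives $|\mu_i|\le C(|\mu_i|+\Lambda P)n^{-1/2}$. Thus
\begin{equation}\label{smallmu}
|\mu_i|\le C\Lambda Pn^{-1/2}\ \text{ for every defect }i,\qquad|\mu_k|\le C\Lambda P\ \text{ for }k\in J.
\end{equation}

\medskip\noindent\textbf{Step 6 (A compensated test):}
For a defect $i$, let $z_i:=a_iy_i/p_i$, so that $|z_i|\le CP^{-1/2}$. Define a tangent direction $v^i$ by
\[
v_i^i:=\ee-z_i,\qquad v_k^i:=\frac1{|J|}\Big(z_i-\frac{\ip{z_i}{y_k}}{a_k}\,\ee\Big)\quad\text{for }k\in J.
\]
The transverse parts cancel, so $\sum_kv_k^i=\theta_i\ee$ with $\theta_i=1+O(n^{-1/2})$. Let $\mathcal I$ consist of $l$ and at most one other defect. Choose signs $t_i\in\{\pm1\}$ and set $v:=\sum_{i\in\mathcal I}t_iv^i/\theta_i$. We estimate the three parts of \eqref{hess}.

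On the support of $v$ we have $w_{jk}=e^{-L}+O(LP)$, and $\sum_k|v_k|\le CP^{-1/2}$. Hence
\[
\sum_{j,k}w_{jk}\ip{v_j}{Bv_k}\le Le^{-L}\Big(\sum_{i\in\mathcal I}t_i\Big)^2+CL^2.
\]
Next, $|v_k|\le C/(n\sqrt P)$ for $k\in J$, so \eqref{smallmu} gives $\sum_k\mu_k|v_k|^2\le C\Lambda n^{-1/2}$. Finally, for $k\notin\mathcal I$,
\[
\ip{v_l}{Bx_k}+\ip{x_l}{Bv_k}=\frac{t_l}{\theta_l}\big(La_k-\ip{z_l}{By_k}\big)+O(L/n),
\]
and $\sum_k\ip{z_l}{By_k}^2\le CL^2$. By \eqref{conc} and $w_{lk}\ge e^{-L}$, the squares with indices $(l,k)$ and $(k,l)$ contribute at least $e^{-L}\Lambda(1-Cn^{-1/2})$. Altogether,
\[
0\ge e^LH(v)\ge\Lambda(1-Cn^{-1/2})-L\Big(\sum_{i\in\mathcal I}t_i\Big)^2.
\]
If there were a second defect, opposite signs would give a contradiction. So $l$ is the only defect, and the choice $\mathcal I=\{l\}$ gives $nL\le1+Cn^{-1/2}$.

\medskip\noindent\textbf{Step 7 (Parity):}
Let $j\ne l$. Since $D_{lj}=|x_l-(a_j\ee-y_j)|^2$, the triangle inequality gives
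\[
\sqrt{2\delta_j}\le\sqrt{D_{lj}}+\sqrt{2p_l},\qquad|y_j|\ge\sqrt{p_l}-\sqrt{D_{lj}}.
\]
If $D_{lj}<p_l/4$, these inequalities would make $j$ a defect. Hence $D_{lj}\ge p_l/4$, and consequently $D_{lj}\ge c(P+\delta_j)$. For large $n$, \eqref{lower} and \eqref{smallmu} now imply $\mu_j\ge c\Lambda(P+\delta_j)$. Separating the index $l$ in \eqref{upper}, we get
\[
c\Lambda\sum_{j\ne l}(P+\delta_j)p_j\le C\Lambda P^2n^{-1/2}+CL^2P^2+C\rho_0\Lambda\sum_{j\ne l}p_j\delta_j.
\]
After absorbing the last term, we obtain
\begin{equation}\label{rest}
\sum_{j\ne l}p_j\le CPn^{-1/2}.
\end{equation}

Let $s_j:=1$ if $a_j\ge0$ and $s_j:=-1$ otherwise, and put $\nu:=\sum_js_j$. Then $\nu\equiv n\pmod2$, and \eqref{rest} gives
\[
\sum_ja_j=\nu-\delta_l+O(Pn^{-1/2}).
\]
Since $nL\le2$, equations \eqref{split} and \eqref{smallmu} give $\sum_jw_{lj}a_j=O(Pn^{-1/2})$. Furthermore, $1-w_{lj}=(La_la_j+r_{lj})(1+O(1/n))$ and $\sum_j|r_{lj}|\le LP\sqrt n$. Therefore
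\[
\sum_j(1-w_{lj})a_j=nLa_l\big(1+O(1/n)\big)+O(Pn^{-1/2}).
\]
Combining these three identities with $P\le Cp_l\le2C\delta_l$, we find
\[
\nu=\delta_l\big(1+O(n^{-1/2})\big)+nLa_l\big(1+O(1/n)\big).
\]
Here $\delta_l>0$, $a_l\ge0$, $\delta_l+a_l=1$ and $nL\le1+Cn^{-1/2}$. Hence $0<\nu<2$ for large $n$. So $\nu=1$ and $n$ is odd, which completes the proof of \eqref{goal}.\qed

\end{document}
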